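# Archetypal Analysis versus $k$-Means: Optimal Coresets and the Price of a Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mair and Brefeld (2019) proposed a two-pass coreset for archetypal analysis and based its analysis on the claim that coresets for $k$-means carry over. We determine how large coresets for archetypal analysis must be, and how much of that claim is true. For $k$ archetypes in $d$ dimensions and an error of $\varepsilon$ times the total variance, the optimal size is $k\min\{d,k\}/\varepsilon^2$ up to logarithmic factors, once $d$ and $k$ are at least logarithmic in $k/\varepsilon$. The two-pass sampler attains it. In high dimension the size is thus quadratic in $k$, whereas it is nearly linear for $k$-means. Nevertheless, we show that the archetypal loss is exactly a signed mixture of $k$-means losses, so guarantees do transfer. The transfer multiplies the error by $2^{\Theta(k)}$ in the worst case, and avoiding this loss takes $k^{\Theta(1/\varepsilon)}$ cluster centers.

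## 1 Introduction

Archetypal analysis (Cutler and Breiman, 1994) fits a polytope with $k$ vertices to a data set. Each point pays its squared distance to the polytope. In $k$-means, each point pays its squared distance to the nearest vertex instead.

The archetypal objective is expensive to optimize. This has led to specialized solvers (Mørup and Hansen, 2012) and randomized preprocessing (Han et al., 2021); see the survey by Alcacer et al. (2025). Another remedy is to replace the data by a *coreset*, a small weighted subset with nearly the same objective. For $k$-means, coresets of size $\tilde O(k/\varepsilon^4)$ exist in every dimension (Cohen-Addad et al., 2021), and additive guarantees are available after two passes (Bachem et al., 2018).

Mair and Brefeld (2019) brought coresets to archetypal analysis. They noted that the $k$-means loss dominates the archetypal loss and inferred that $k$-means coresets serve both problems. On this basis they borrowed the pseudo-dimension $O(dk\log k)$ of $k$-means to analyze their sampler. However, an inequality between two losses does not compare their approximation errors, and the inference fails already on the line (Proposition 2). The borrowed estimate fails too, because polytopes with $k>d\ge4$ vertices have VC-dimension of order $dk\log\binom kd$ (Kupavskii, 2020; Kalmanovich and Kontorovich, 2026). The closest valid dimension-free result we know is that of Maurer and Pontil (2010). It gives sample sizes nearly quadratic in $k$, but requires data and archetypes to lie in a fixed ball.

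This leaves open both the right coreset size and the relation to $k$-means. Our contributions are the following.

1. The sampler of Mair and Brefeld needs only $\tilde O(k\min\{d,k\}/\varepsilon^2)$ points, with no bound on the norms of data or archetypes (Theorem 2).
2. No weighted subset does better, up to logarithmic factors (Theorem 3).
3. The archetypal loss is an exact signed mixture of $k$-means losses with the same $k$. This gives a correct transfer theorem (Theorem 1).
4. The transfer must lose a factor exponential in $k$ (Theorem 4).
5. A transfer that loses only a constant factor requires $k^{\Theta(1/\varepsilon)}$ centers (Proposition 1 and Theorem 5).

## 2 Preliminaries

### 2.1 Archetypal Analysis

Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$ with mean $\mu$ and total variance $V=\sum_{x\in\mathcal X}\|x-\mu\|^2>0$. For a finite nonempty set $Q$, define the archetypal loss and the $k$-means loss by

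$$\alpha_Q(x)=\operatorname{dist}(x,\operatorname{conv}Q)^2,\qquad \kappa_Q(x)=\min_{z\in Q}\|x-z\|^2 .$$

Their sums over $\mathcal X$ are $\phi_{\mathcal X}(Q)$ and $\psi_{\mathcal X}(Q)$, respectively.

A query $Q$ is *admissible* if $|Q|\le k$ and $\mu\in\operatorname{conv}Q$. These are the queries considered by Mair and Brefeld. The *radius* of $Q$ is $\rho=\max_{z\in Q}\|z-\mu\|/\sqrt{V/n}$. Archetypes inside $\operatorname{conv}\mathcal X$ have $\rho\le\sqrt n$. Throughout, $r=\min\{d,k\}$, and $c$ denotes positive absolute constants that may differ between statements.

### 2.2 Coresets

For a subset $\mathcal C$ of $\mathcal X$ with weights $w_x\ge0$, let $\phi_{\mathcal C}$ and $\psi_{\mathcal C}$ be the weighted sums.

**Definition 1.** *Let $\operatorname{err}(Q)=|\phi_{\mathcal X}(Q)-\phi_{\mathcal C}(Q)|/V$. We call $\mathcal C$ an $\varepsilon$-absolute coreset if $\operatorname{err}(Q)\le\varepsilon$ for all admissible $Q$.*

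**Definition 2.** *We call $\mathcal C$ an $(\eta,K)$-means coreset if $|\psi_{\mathcal X}(S)-\psi_{\mathcal C}(S)|\le\eta\,\psi_{\mathcal X}(S)$ for all sets $S\subset\mathbb R^d$ of at most $K$ centers. It is extended if this also holds for centers in $\mathbb R^{d+1}\supset\mathbb R^d$.*

Any construction of $k$-means coresets produces extended ones if a zero coordinate is first appended to the data.

By translating and scaling we may assume $\mu=0$ and $V=n$. Write

$$\mathcal Ef=\frac1n\Big(\sum_{x\in\mathcal X}f(x)-\sum_{x\in\mathcal C}w_xf(x)\Big),$$

so that $\operatorname{err}(Q)=|\mathcal E\alpha_Q|$. An $(\eta,K)$-means coreset satisfies

$$|\mathcal E\kappa_S|\le\eta(1+\|z\|^2)\quad\text{whenever }z\in S,\ |S|\le K,\qquad\text{and}\qquad|\mathcal E1|\le\eta. \tag{1}$$

The second inequality follows from the first by sending a single center to infinity.

**Algorithm 1** (Mair and Brefeld, 2019). Compute $\mu$ and $V$. Draw $m$ points independently, choosing $x$ with probability $\|x-\mu\|^2/V$. Give each drawn point the weight $V/(m\|x-\mu\|^2)$.

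## 3 Coreset Construction

We begin with the relation between the two losses. A *path* is a sequence $0=p_0,p_1,\dots,p_\ell$ whose increments $a_i=p_i-p_{i-1}$ are pairwise orthogonal. Projecting onto its convex hull is an isotonic regression, which can be solved level by level (Barlow et al., 1972).

**Lemma 1.** *Let $O=\{p_0,\dots,p_\ell\}$ be a path with endpoint $p=p_\ell$, and let $h_t(x)=\max_j\langle p_j,x-tp\rangle$. Then*

$$\alpha_O(x)=\|x\|^2-2\int_0^1h_t(x)\,dt. \tag{2}$$

*Moreover, for $\lambda>0$ the set $S$ of centers $z_j=tp+\lambda(p_j-p/2)$ satisfies*

$$2\lambda h_t(x)=\|x-z_0\|^2-\kappa_S(x). \tag{3}$$

*Proof.* The points of $\operatorname{conv}O$ are $q=\sum_i\theta_ia_i$ with $1\ge\theta_1\ge\dots\ge\theta_\ell\ge0$. With $j(t)=|\{i:\theta_i>t\}|$, orthogonality gives

$$\|x\|^2-\|x-q\|^2=2\sum_i\int_0^{\theta_i}\langle a_i,x-tp\rangle\,dt=2\int_0^1\langle p_{j(t)},x-tp\rangle\,dt .$$

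Every non-increasing $j(t)$ arises in this way, up to finitely many values of $t$. Since $\langle p_j,p\rangle=\|p_j\|^2$ is non-decreasing in $j$, the smallest index attaining $h_t(x)$ is non-increasing in $t$. This proves (2). Equation (3) follows by expanding the squares, because all vectors $p_j-p/2$ have norm $\|p\|/2$. $\square$

For $\lambda=1$, the lemma reads

$$\alpha_O(x)=\int_{-1/2}^{1/2}\kappa_{O+tp}(x)\,dt-\frac{\|p\|^2}{12}.$$

Up to a constant, the archetypal loss of a path is the $k$-means loss of a randomly shifted copy. Decomposing a general polytope into paths yields part (a) of the following theorem.

**Theorem 1.** *Let $\mathcal C$ be an $(\eta,k)$-means coreset and $Q$ an admissible query of radius $\rho$.*

*(a) We have $\operatorname{err}(Q)\le(9k)^k\,(1+2\ln(1+\rho))\,\eta$.*

*(b) If $\mathcal C$ is extended, then $\operatorname{err}(Q)\le2^{ck}(1+\rho)^2\eta$.*

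All theorems are proved in the supplementary material. The proof of Theorem 1 uses only (1), so it also covers the lightweight coresets of Bachem et al. (2018).

The exponential factor can be traded for more centers by Maurey's sampling argument (Pisier, 1981).

**Proposition 1.** *Let $s\in\mathbb N$ and $\eta\le1$. An $(\eta,k^s+1)$-means coreset has $\operatorname{err}(Q)\le\eta+2\rho^2/s$ for every admissible $Q$ of radius $\rho$.*

*Proof.* Let $S$ consist of $0$ and all averages of $s$ points of $Q$, with repetition. Write the projection of $x$ as a convex combination of $Q$, and average $s$ independent draws from its weights. The expected squared distance to $x$ is at most $\alpha_Q(x)+\rho^2/s$. Hence $0\le\kappa_S-\alpha_Q\le\rho^2/s$, and (1) gives the claim. $\square$

### 3.1 Analysis

A direct analysis of Algorithm 1 gives far smaller coresets than either reduction.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-absolute coreset if*

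$$m\ge c\,\frac{k\min\{d,k\}\,\log(k/\varepsilon)\log(n/\varepsilon)+\log(1/\delta)}{\varepsilon^2}.$$

The difficulty is that archetypes may be arbitrarily far away and almost linearly dependent, so their coordinates cannot be rounded. We round a rescaled linear description of the polytope instead.

### 3.2 Complexity Analysis

Computing the sampling distribution takes two passes and $O(nd)$ time. For fixed $\varepsilon$ and $\delta$, Theorem 2 then leaves $O(k^2\log k\log n)$ terms in the objective, whatever the dimension. By comparison, for bounded radius, $K$-means coresets of size $\operatorname{poly}(K/\eta)$ give $2^{O(k)}\operatorname{poly}(1/\varepsilon)$ points through Theorem 1 and $k^{O(1/\varepsilon)}$ points through Proposition 1.

## 4 Lower Bounds

Theorem 2 is optimal up to logarithmic factors among all weighted subsets, however they are computed.

**Theorem 3.** *Let $\varepsilon$ be sufficiently small and $\min\{d,k\}\ge c\log(k/\varepsilon)$. There is a set of $n\le k^2/\varepsilon^2$ points in $\mathbb R^d$ for which every $\varepsilon$-absolute coreset has size*

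$$\Omega\!\left(\frac{k\min\{d,k\}}{\varepsilon^2\log^3(1/\varepsilon)}\right).$$

*For larger $n$, the bound holds even if queries must lie in $\operatorname{conv}\mathcal X$.*

The limits of the two reductions appear already for very tame queries. Call $\mathcal C$ *$\varepsilon$-bad* if $\operatorname{err}(Q)>\varepsilon$ for some admissible $Q$ that has radius at most $2$ and consists of points of $\mathcal C$.

**Theorem 4.** *For all large $k$ and all $K$ with $k\le K\le2^{ck}$, some data set has an extended $(2^{-ck},K)$-means coreset that is $cK^{-25}$-bad.*

Taking $K=k$, an exponentially accurate $k$-means coreset can be only polynomially accurate for archetypal analysis. At bounded radius, the best factor in Theorem 1(b) is therefore $2^{\Theta(k)}$.

**Theorem 5.** *For all $\varepsilon\le c$ and $k\ge2^{1/\varepsilon}$, some data set has an extended $(k^{-c},k^{c/\varepsilon})$-means coreset that is $\varepsilon$-bad.*

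This matches the exponent in Proposition 1. In particular, for fixed $a$, no error bound for $(\eta,k^a)$-means coresets can tend to zero with $\eta$ uniformly in $k$.

Finally, the logarithm in Theorem 1(a) is necessary.

**Proposition 2.** *For integers $L\ge K$, there is an $(O(K/L),K)$-means coreset on the line with $\operatorname{err}(Q)=1/2$ for an admissible query of two data points and radius $2^L$.*

*Proof.* For $j=1,\dots,L$, put a fraction $4^{-j}/(2L)$ of the data at each of $\pm2^j$, and put the rest at $0$. Then $V=n$. Let $\mathcal C$ drop the negative points and double the positive ones. For $Q=\{0,2^L\}$ we have $\phi_{\mathcal X}(Q)=V/2$ and $\phi_{\mathcal C}(Q)=0$.

Let $S$ have at most $K$ centers, and put $R=\min_{z\in S}|z|$. For $x>0$ we have $|\kappa_S(x)-\kappa_S(-x)|\le4x|z|$ for a center $z$ nearest to $x$ or to $-x$. This center has $|z|\le2x+R\le\max\{4x,2R\}$. Summing a geometric series for each center gives $|\mathcal E\kappa_S|\le(4R+16K)/L$.

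Each center is closer than $|x|/3$ to at most one nonzero data value $x$. Hence $\psi_{\mathcal X}(S)/n\ge2R^2/3+1/18$, and the claim follows. $\square$

## 5 Conclusion

The two-pass sampler is a nearly optimal coreset construction for archetypal analysis. In high dimension it needs about $k$ times more points than $k$-means does, and so does every other construction. Guarantees for $k$-means carry over through an exact identity, at an exponential price.

We do not know whether the factor $\log n$ in Theorem 2 is needed, whether $2^{O(k)}$ suffices for coresets that are not extended, or whether Theorem 5 holds for $\varepsilon\ll1/\log k$. Our results concern the objective. They do not bound the additional loss from restricting archetypes to $\operatorname{conv}\mathcal C$.

# Supplementary Material

## A Preliminaries

Besides symmetrization and the inequalities of Hoeffding and McDiarmid, we use two known results. We write $[P]$ for the indicator function of $P$.

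**Euler characteristic** (see Barvinok, 2002). On the span of the indicators of nonempty compact convex sets, there is a linear functional with value $1$ on each such indicator.

Suppose $[P]=\sum_i\pm[P_i]$ for nonempty polytopes. Multiply by the indicator of the ball of radius $\sqrt t$ around $x$ and apply this functional. The result is $\mathbf 1\{\operatorname{dist}(x,P)^2\le t\}=\sum_i\pm\mathbf 1\{\operatorname{dist}(x,P_i)^2\le t\}$. In particular, the signs sum to $1$. Subtracting from $1$ and integrating over $t$ gives

$$\operatorname{dist}(x,P)^2=\sum_i\pm\operatorname{dist}(x,P_i)^2. \tag{4}$$

**Vector contraction** (Maurer, 2016). Let $h_i:\mathbb R^r\to\mathbb R$ be $L$-Lipschitz, let $\mathcal F$ be a class of maps into $\mathbb R^r$, and let $\sigma_i,\sigma_{il}$ be independent uniform signs. Then

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_ih_i(f(x_i))\le\sqrt2L\;\mathbb E\sup_{f\in\mathcal F}\sum_{i,l}\sigma_{il}f_l(x_i).$$

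The next lemma lets us work with probability measures in Theorems 4 and 5. We write $\nu f=\int f\,d\nu$.

**Lemma 2.** *Let $\nu_0,\nu_1$ be probability measures on $\mathbb R^d$ whose average $\nu$ has mean $0$ and second moment $v\in[1,\infty)$. Suppose that, over all sets $S\subset\mathbb R^{d+1}$ of at most $K$ centers, $\nu\kappa_S$ is bounded away from zero and $|\nu_0\kappa_S-\nu_1\kappa_S|\le\eta\,\nu\kappa_S$, where $\eta>0$. Let $Q$ consist of fewer than $k$ points of norm at most $\sqrt2$, with $0\in\operatorname{conv}Q$ and $|\nu_0\alpha_Q-\nu_1\alpha_Q|>2\varepsilon v$. Then some extended $(\eta,K)$-means coreset is $\varepsilon$-bad.*

*Proof.* Take multisets $\mathcal X_0,\mathcal X_1$ of equal, growing size whose empirical measures converge to $\nu_0,\nu_1$ in the Wasserstein metric $W_2$. Let $\mu$ be the mean of $\mathcal X_0\cup\mathcal X_1\cup Q$. Put $Q'=Q\cup\{\mu\}$ and $\mathcal X=\mathcal X_0\cup\mathcal X_1\cup Q'$. Let $\mathcal C$ consist of $\mathcal X_0$ with weight $2$ and $Q'$ with weight $1$.

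The root mean square distance to any nonempty set is $1$-Lipschitz in $W_2$. Hence $\psi_{\mathcal C}(S)/\psi_{\mathcal X}(S)$ converges, uniformly in $S$, to $\nu_0\kappa_S/\nu\kappa_S\in[1-\eta/2,1+\eta/2]$. Since $\mu\to0$, also $\operatorname{err}(Q')\to|\nu_0\alpha_Q-\nu_1\alpha_Q|/(2v)$, and $Q'$ eventually has radius at most $2$. $\square$

## B Proof of Theorem 1

We use a signed form of Schläfli's classical dissection into orthoschemes, keeping track of the lower-dimensional pieces.

**Lemma 3.** *Let $|Q|\le k$, let $0\in P=\operatorname{conv}Q$, and let all points of $Q$ have norm at most $\rho$.*

*(i) $[P]$ is a signed sum of at most $3^k$ terms $[\operatorname{conv}(\{0\}\cup S)]$, where $S\subset Q$ is linearly independent and $|S|\le k-1$.*

*(ii) $[P]$ is a signed sum of at most $(9k)^k$ terms $[\operatorname{conv}O]$, where $O$ is a path of at most $k$ points of norm at most $\rho$.*

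*Proof.* (i) Triangulate the relative boundary of $P$ using its vertices. Keep the empty simplex and the simplices lying in a facet that does not contain $0$. As $S$ ranges over their vertex sets, the sets $\{\sum_{z\in S}\lambda_zz:\lambda_z>0,\ \sum\lambda_z\le1\}$ partition $P$. The indicator of such a set is $\sum_{T\subseteq S}(-1)^{|S\setminus T|}[\operatorname{conv}(\{0\}\cup T)]$. There are at most $3^k$ pairs $T\subseteq S$.

(ii) Consider an affinely independent set $U=\{p_0,\dots,p_j\}\cup S$, where the $p_i$ form a path and $S-p_j$ is orthogonal to all $p_i$. We show by induction on $s=|S|$ that $3^ss!$ paths suffice for $\operatorname{conv}U$, each with at most $|U|$ points. The case $s=0$ is trivial.

Let $p$ be the projection of $p_j$ onto $\operatorname{aff}S$. It extends the path, and $S-p$ is orthogonal to the extended path. In particular, $\|p\|\le\|z\|$ for $z\in S$. The labeled family $W=U\sqcup\{p\}$ has a unique affine dependence up to scaling, supported on $S\sqcup\{p\}$. Let $A_+\ni p$ and $A_-$ be its positive and negative supports. For each $A\in\{A_+,A_-\}$,

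$$[\operatorname{conv}W]=\sum_{\emptyset\ne I\subseteq A}(-1)^{|I|+1}[\operatorname{conv}(W\setminus I)].$$

Indeed, the convex representations of a point of $\operatorname{conv}W$ form a segment, and exactly one of them has a vanishing coordinate in $A$.

Equate the two expansions and solve for the term $I=\{p\}$, which is $[\operatorname{conv}U]$. Every other term has the same form as $U$, with $S$ replaced by a proper subset. Each subset occurs at most twice, with or without $p$. The number of paths is thus at most

$$2\sum_{t<s}\binom st3^tt!\le2(e^{1/3}-1)\,3^ss!\le3^ss!.$$

Applying this to each term of (i) proves (ii). $\square$

*Proof of Theorem 1(a).* Let $O$ be a path of at most $k$ points with endpoint $p\ne0$. In (3), choose $\lambda=2t+2/\|p\|$, so that $\|z_0\|=1$. By (1), $|\mathcal Eh_t|\le\eta/(t+1/\|p\|)$. Equation (2) now gives

$$|\mathcal E\alpha_O|\le\eta\,(1+2\ln(1+\|p\|)),$$

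which also holds for $p=0$. Lemma 3(ii) and (4) finish the proof. $\square$

*Proof of Theorem 1(b).* We first bound $\mathcal E$ on maxima of affine functions $\ell_j(x)=\langle u_j,x\rangle-b_j$ with $\|u_j\|,|b_j|\le1$. The centers $z_j=(u_j,\sqrt{3+2b_j-\|u_j\|^2})$ satisfy $\|x-z_j\|^2=\|x\|^2+3-2\ell_j(x)$. So (1) gives $|\mathcal E\max_j\ell_j|\le5\eta$ for up to $k$ functions.

Next take $k+1$ functions whose slopes lie in a subspace of dimension at most $k-1$. Following Wang and Sun (2005), choose $\lambda\ne0$ such that $\sum\lambda_j=0$ and $\sum\lambda_j\ell_j$ is a nonpositive constant. With $A=\{j:\lambda_j>0\}$, we have $\min_{j\in A}\ell_j\le\max_{j\notin A}\ell_j$ everywhere. Toggling the index that attains this minimum shows $\sum_{I\subseteq A}(-1)^{|I|}\max_{j\notin I}\ell_j=0$. By homogeneity, if the coefficients are bounded by $M$ instead of $1$, then in both cases

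$$|\mathcal E\max_j\ell_j|\le5\cdot2^kM\eta. \tag{5}$$

By Lemma 3(i) and (4), it suffices to treat a simplex $P\ne\{0\}$ that spans a linear space $E$ of dimension at most $k-1$. For a nonempty face $F$, let $R_F$ be the sum of $F$ and its normal cone. These regions tile $\mathbb R^d$, and on $R_F$ the distance to $P$ is the distance to $\operatorname{aff}F$. Each $R_F$ is defined by at most $k$ inequalities with normals in $E$, at most one per vertex.

A slab of half-width $\beta$ occupies at most a fraction $k\beta$ of the unit ball of $E$. So some point $o$ of this ball has distance at least $\beta=1/(2k^22^k)$ from all the defining hyperplanes.

We now grow $P$ from $o$, as along the lasso path (Efron et al., 2004). The function $f(t)=\operatorname{dist}(x,o+t(P-o))^2$ is continuously differentiable and piecewise quadratic. It has $f''(t)=2\operatorname{dist}(o,\operatorname{aff}F)^2$ while $o+(x-o)/t\in R_F$. Taylor's formula gives

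$$f(1)=\|x-o\|^2-2\max_z\langle x-o,z-o\rangle+2\sum_F\operatorname{dist}(o,\operatorname{aff}F)^2\int_0^1(1-t)\,[R_F]\Big(o+\frac{x-o}t\Big)dt,$$

where $z$ ranges over the vertices of $P$.

Each inequality of $R_F$ becomes $t\ge\ell(x)$ or $t\le\ell(x)$, where $\ell$ is affine with coefficients at most $1/\beta$. Write each indicator of the second kind as one minus an indicator of the first kind, which is valid for almost all $t$. The indicator of $R_F$ then expands into at most $2^k$ terms, each equal to $\pm1$ or $\pm\mathbf 1\{t\ge g(x)\}$. Here $g$ is a maximum of at most $k$ of the functions $\ell$. Finally,

$$\int_0^1(1-t)\mathbf 1\{t\ge g\}\,dt=\int_0^1\big(\max\{s,g\}-\max\{0,g\}\big)\,ds .$$

Every term is now covered by (1) or (5). Since $\operatorname{dist}(o,\operatorname{aff}F)\le1+\rho$, the total is at most $2^{O(k)}(1+\rho)^2\eta$. $\square$

## C Proof of Theorem 2

The idea of rescaling a lifted description before rounding it is due to Rothvoß (2013).

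**Lemma 4.** *Let $r\le k$ and $\gamma\in(0,1/2)$, and let $B$ be the unit ball of $\mathbb R^r$. Among the sets $Q\subset\mathbb R^r$ with $|Q|\le k$ and $0\in\operatorname{conv}Q$, there is a family $\mathcal N$ with $\log|\mathcal N|=O(kr\log(k/\gamma))$ and the following property. For each such $Q$, some $Q'\in\mathcal N$ satisfies $|\sqrt{\alpha_Q}-\sqrt{\alpha_{Q'}}|\le\gamma$ on $B$.*

*Proof.* List $Q$ as $z_1,\dots,z_k$, with repetitions if needed. Let $\bar a_l$ be the largest value of $a_l$ over probability vectors $a$ with $\sum_ja_jz_j\in B$. Define

$$L_Q=\Big\{(x,y)\in\mathbb R^{r+k}:\ x=\sum_l\bar a_ly_lz_l,\quad\sum_l\bar a_ly_l=1\Big\}.$$

This affine subspace has three properties.

1. Every $x\in B\cap\operatorname{conv}Q$ has a lift $(x,y)\in L_Q$ with $y\in[0,1]^k$.
2. If $(x,y)\in L_Q$ and $y\ge0$, then $x\in\operatorname{conv}Q$.
3. Some $(x^*,y^*)\in L_Q$ has $x^*\in B$ and $y^*\in[1/k,1]^k$.

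For the third, average the $k$ maximizers, and put $y_l^*=1$ where $\bar a_l=0$.

Write $L_Q=\{w:Aw=b\}$, where $A$ has $r+1$ orthonormal rows. Then $\|b\|\le\sqrt{k+1}$ and $\operatorname{dist}(w,L_Q)=\|Aw-b\|$. Put $\tau=\gamma/(3k)$. Classify the sets $Q$ by rounding the $O(kr)$ entries of $(A,b)$ down to multiples of $\tau/(5k^2)$. Let $\mathcal N$ contain one member of each class.

Let $Q,Q'$ be in the same class, and let $x\in B\cap\operatorname{conv}Q$. Its lift is within $\tau$ of a point $(x',y')\in L_{Q'}$, so $y'\ge-\tau$. Form the convex combination of this point and $(x^*,y^*)\in L_{Q'}$ that gives the latter weight $k\tau$. Its second component is nonnegative, and its first is within $3k\tau=\gamma$ of $x$. Thus $\operatorname{dist}(x,\operatorname{conv}Q')\le\gamma$.

The same holds with $Q$ and $Q'$ exchanged. The lemma follows because projection onto a convex set containing $0$ maps $B$ into $B$. $\square$

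*Proof of Theorem 2.* Normalize $\mu=0$ and $V=n$, and put $g_Q(x)=\alpha_Q(x)/\|x\|^2\in[0,1]$. For the sample $x_1,\dots,x_m$ we have $\operatorname{err}(Q)=|\frac1m\sum_ig_Q(x_i)-\mathbb Eg_Q|$. By symmetrization,

$$\mathbb E\sup_Q\operatorname{err}(Q)\le\frac2m\,\mathbb E\sup_Q\Big|\sum_i\sigma_ig_Q(x_i)\Big|.$$

Points with $\|x\|^2\le\gamma$ have total sampling probability at most $\gamma$, so they contribute at most $2\gamma$. The other points fall into $O(\log(n/\gamma))$ dyadic shells. Condition on the sample, and consider a shell with $m'$ sample points. Admissibility is scale invariant, so assume $1/2<\|x_i\|\le1$ there.

Write $Q=UQ'$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $Q'\subset\mathbb R^r$. Then

$$g_Q(x)=1-\frac{G_{Q'}(U^\top x)}{\|x\|^2},\qquad G_{Q'}(y)=\|y\|^2-\alpha_{Q'}(y).$$

Replacing $Q'$ by its representative in $\mathcal N$ changes $g_Q$ by at most $8\gamma$ on the shell. The gradient of $G_{Q'}$ is twice the projection onto $\operatorname{conv}Q'$, so $G_{Q'}$ is $2$-Lipschitz on $B$. We extend it from $B$ with the same constant. For fixed $Q'$, vector contraction over the columns $u_l$ of $U$ gives

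$$\mathbb E_\sigma\sup_U\sum_i\sigma_ig_{UQ'}(x_i)\le8\sqrt2\;\mathbb E_\sigma\sup_U\sum_{l\le r}\Big\langle u_l,\sum_i\sigma_{il}x_i\Big\rangle\le8\sqrt2\,r\sqrt{m'} .$$

The supremum on the left changes by at most $2$ when one sign is flipped, so it is sub-Gaussian with variance proxy $m'$. Maximizing over $Q'\in\mathcal N$ and over the overall sign adds at most $\sqrt{2m'\ln(2|\mathcal N|)}$ to the expectation.

Summing over the shells with the Cauchy–Schwarz inequality yields

$$\mathbb E\sup_Q\operatorname{err}(Q)=O\Big(\gamma+\sqrt{kr\log(k/\gamma)\log(n/\gamma)/m}\Big).$$

Take $\gamma$ to be a small constant multiple of $\varepsilon$ and apply McDiarmid's inequality. $\square$

## D Proof of Theorem 3

We store a table of parity functions in the archetypes, and each data point evaluates one entry. The encoding of Boolean gates by linear inequalities is standard (see Yannakakis, 1991). Li et al. (2020) used characters of a cube of logarithmic dimension to obtain a factor $\varepsilon^{-2}$ for subspace sketches.

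**A linear program.** Fix integers $I,J,B$ and a table $v=(v_{ij})_{i\le I,\,j\le J}$ with entries in $\{0,1\}^B$. The variables are probability vectors $a\in\mathbb R^I$ and $b\in\mathbb R^J$, together with numbers $t_l,g_{jl},s_h\in[0,1]$ for $l\le B$, $j\le J$ and $h\le JB$. With $m_{jl}=\sum_ia_iv_{ijl}$, impose

$$m_{jl}+b_j+t_l-2\le g_{jl}\le\min\{m_{jl},b_j,t_l\}.$$

List the $g_{jl}$ as $g_1,\dots,g_{JB}$, put $s_0=0$, and impose

$$|s_h-s_{h-1}|\le g_h,\qquad|s_h+s_{h-1}-1|\le1-g_h .$$

The output is $s=s_{JB}$.

For an address $(i,j,u)$ with $u\in\{0,1\}^B$, there is a Boolean solution, marked by stars, with $a^*=e_i$, $b^*=e_j$, $t^*=u$ and $s^*=\langle v_{ij},u\rangle\bmod2$. Every feasible solution satisfies

$$|s-s^*|\le\sum_h|g_h-g_h^*|\le2B\Delta,\qquad\Delta=(1-a_i)+(1-b_j)+\|t-u\|_1/B. \tag{6}$$

The first inequality follows by induction along the chain of the $s_h$. For the second, $|g_{jl}-g_{jl}^*|\le(1-a_i)+(1-b_j)+|t_l-u_l|$, while $g_{j'l}\le b_{j'}$ and $g^*_{j'l}=0$ for $j'\ne j$.

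**The data.** Choose unit vectors $f_1,\dots,f_I$ in dimension $O(\log I)$ with pairwise inner products at most $1/2$. Normalized random sign vectors will do. Put $\lambda=1/(8B)$. Let $P_v$ be the image of the feasible set under the affine map

$$\Pi=(q,\ \lambda s,\ 2),\qquad q=\Big(\sum_ia_if_i,\ b,\ \frac{2t-\mathbf 1}{\sqrt B}\Big).$$

For each of the $N=IJ2^B$ addresses, let $x=(2q^*,-1,4)$. This point does not depend on $v$. The data consist of all points $\pm x$. Since $\|q^*\|^2=3$, we have $\mu=0$ and $V=58N$.

For every feasible solution, $\langle q^*,q^*-q\rangle\ge\Delta/2$. By (6),

$$\|x-\Pi\|^2\ge3+\Delta+(1+\lambda s)^2+4\ge7+(1+\lambda s^*)^2+\Delta-8\lambda B\Delta .$$

The last two terms cancel, so $\Pi^*$ is the point of $P_v$ nearest to $x$. Its squared distance is $8+\beta s^*$, where $\beta=2\lambda+\lambda^2\ge1/(4B)$.

Let $P_v'=\operatorname{conv}(P_v\cup\{0\})$. The point nearest to $x$ is unchanged, because $\langle x-\Pi^*,\Pi^*\rangle>0$. The point nearest to $-x$ is $0$, because $\langle x,\Pi\rangle\ge-6-1+8>0$ on $P_v$.

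**The archetypes.** Add slack variables to write the program as $A_v\xi=e$, $\xi\ge0$. It has $I+O(JB)$ variables and $O(JB)$ equations, and its feasible set lies in a simplex $\{\xi\ge0:\|\xi\|_1\le M\}$. Let $Q_{v,\Lambda}$ consist of $0$ and the images of the vertices of this simplex under

$$\xi\mapsto\big(\Pi(\xi),\ \Lambda(A_v\xi-e)\big).$$

Pad the data with zeros. The section of $\operatorname{conv}Q_{v,\Lambda}$ where the second component vanishes is $P_v'$. By compactness, $\alpha_{Q_{v,\Lambda}}(\pm x)\to\operatorname{dist}(\pm x,P_v')^2$ as $\Lambda\to\infty$.

Let $B$ be the largest integer with $B2^{B/2}\le1/(2000\varepsilon)$. The construction uses $I+O(JB)$ archetypes in dimension $O(JB+\log I)$. By the hypothesis on $r$, we can take $I=\lfloor k/2\rfloor$ and $J=\Theta(r/B)$ so that all queries are admissible in $\mathbb R^d$. Then $N=\Omega(kr\varepsilon^{-2}\log^{-3}(1/\varepsilon))$ and $n=2N\le k^2/\varepsilon^2$.

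**The error.** Suppose an $\varepsilon$-absolute coreset has at most $N/4$ points. Let $w_{iju}$ be its weight on the point $x$ with address $(i,j,u)$. As $\Lambda\to\infty$, the difference $\phi_{\mathcal X}-\phi_{\mathcal C}$ tends to

$$\text{const}-\frac\beta2\sum_{i,j}F_{ij}(v_{ij}),\qquad F_{ij}(y)=\sum_u(1-w_{iju})(-1)^{\langle y,u\rangle},$$

where the constant does not depend on $v$.

Let $Z_{ij}$ count the nonzero $u$ with $w_{iju}=0$, so that $\sum_{i,j}Z_{ij}\ge N/4$. By Parseval's identity, $F_{ij}$ has variance at least $Z_{ij}$. Its maximum and minimum therefore differ by at least $2\sqrt{Z_{ij}}\ge2Z_{ij}2^{-B/2}$.

The entries of the table can be chosen independently. So two tables have errors that differ by at least

$$\frac{\beta N}{4\cdot2^{B/2}}\ge125\,\varepsilon N>2\varepsilon V,$$

a contradiction.

**Archetypes inside the hull.** Fix $\Lambda$ so large that this strict inequality persists. Add the data points $\pm\Lambda'e_1,\dots,\pm\Lambda'e_d$, whose hull contains all $Q_{v,\Lambda}$ when $\Lambda'$ is large. Replicate the old points until the new ones carry a negligible share of $V$.

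The query $\{0\}$ shows that the new points have weighted squared norm at most $2V$ in any coreset. Their losses vary with $v$ by a relative amount that tends to $0$ as $\Lambda'\to\infty$. The same contradiction follows, with $w_{iju}$ now the average weight over the copies of a point. $\square$

## E Proof of Theorem 4

The archetypal loss of a cross-polytope fails to be smooth across hyperplanes in exponentially many directions. A $K$-means loss has tiny Fourier coefficients in almost all of them. Eldan and Shamir (2016) used a related comparison to separate network depths.

We obtain the Fourier decay by the classical device of applying the divergence theorem face by face. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Lemma 5.** *Let $2\le d\le K$ and $1\le m\le d$. Let $P\subset\mathbb R^d$ be a polyhedron defined by at most $K$ inequalities, and let $\xi$ have distance at least $12K^4$ from the span of any $m$ or fewer of their normals. Let $u$ be a quadratic polynomial. Suppose that on $P$, both $u$ and its first two derivatives in unit directions are bounded in absolute value by $M(1+\|g\|)^2$. Then*

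$$\Big|\int_Pu(g)\varphi(g)e^{i\langle\xi,g\rangle}dg\Big|\le27MK^{4-m}.$$

*Proof.* Assume $P$ is full-dimensional. For a face $G$ of codimension less than $m$, let $\xi_G$ be the projection of $\xi$ onto its direction space. Then $\|\xi_G\|\ge12K^4$. With $v=\xi_G/\|\xi_G\|$, the divergence theorem gives

$$\int_Gfe^{i\langle\xi,g\rangle}=\frac1{i\|\xi_G\|}\Big(\sum_{G'}\langle v,n_{G'}\rangle\int_{G'}fe^{i\langle\xi,g\rangle}-\int_G(\partial_vf)e^{i\langle\xi,g\rangle}\Big).$$

The sum is over the at most $K$ facets $G'$ of $G$, with outer unit normals $n_{G'}$.

Start with $G=P$ and $f=u\varphi$, and iterate $m$ times. We obtain at most $(2K)^m$ terms with coefficients of modulus at most $(12K^4)^{-m}$. Each integrates a derivative of $u\varphi$ of order at most $m$ over a face of $P$.

A derivative of $\varphi$ of order $l$ in unit directions is at most $(\|g\|+l)^l\varphi$ in absolute value. By the product rule, each integrand is bounded by

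$$M2^m(\|g\|+m)^{m+2}\varphi(g)\le M2^m(3d^2)^{m+2}e^{(1+\|g\|^2)/(2d)}\varphi(g).$$

The last two factors integrate to at most $e^{1/(2d)}(1-1/d)^{-d/2}\le3$ over any affine subspace. Multiplying these bounds and using $d\le K$ gives the claim. $\square$

**The measures.** Put $h=\lfloor(k-3)/4\rfloor$ and $d=2h+1$, and assume $k\le K\le2^{h/48}$. Let $Q=\{\pm e_0,\dots,\pm e_{2h}\}$ and $\omega=96K^5$. For each $h$-element set $F\subset\{1,\dots,2h\}$, define

$$y_F=\frac{e_0+\mathbf 1_F}{\sqrt h}+\frac{\mathbf 1_F}h,\qquad n_F=\frac{he_0-\mathbf 1_F}{\|he_0-\mathbf 1_F\|}.$$

For $b\in\{0,1\}$, let $\nu_b$ be the law of $\pm(y_F+g/\omega)$. Here the sign and $F$ are uniform and independent, and $g$ has conditional density $(1+(-1)^b\sin\langle\omega n_F,g\rangle)\varphi(g)$. The average $\nu$ has mean $0$ and second moment in $[1,6]$.

**The archetypal loss.** Projection onto $\operatorname{conv}Q$ from outside is soft thresholding at the level $\theta$ with $\sum_i(|x_i|-\theta)_+=1$. Suppose $\|x-y_F\|_\infty\le1/(4h)$, and put $\theta_F=(\sum_{i\in F}x_i-1)/h$.

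If $x_0\le\theta_F$, then $\theta=\theta_F$ and the projection has support $F$. Otherwise $\theta=(x_0+h\theta_F)/(h+1)$ and the support is $F\cup\{0\}$. Both claims are verified by noting that these values of $\theta$ lie within $1/(4h)$ of $1/\sqrt h$. By Pythagoras,

$$\alpha_Q(x)=\operatorname{dist}(x,\operatorname{aff}\{e_i:i\in F\})^2-\langle n_F,x-y_F\rangle_+^2 .$$

For standard Gaussian $g$, the point $y_F+g/\omega$ leaves this neighborhood with probability at most $2de^{-\omega}$. By Cauchy–Schwarz, using the formula everywhere causes an error $o(\omega^{-5})$. The first term is a quadratic polynomial with bounded coefficients, so its correlation with the sine is $O(\omega e^{-\omega^2/2})$.

For a standard normal variable $\gamma$, repeated integration by parts gives $\mathbb E[\gamma_+^2\sin\omega\gamma]=-\sqrt{2/\pi}\,\omega^{-3}+O(\omega^{-4})$. Since $\alpha_Q$ is even,

$$\nu_0\alpha_Q-\nu_1\alpha_Q=\big(2\sqrt{2/\pi}+o(1)\big)\omega^{-5}=\Omega(K^{-25}). \tag{7}$$

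**The $K$-means loss.** Fix at most $K$ centers $S\subset\mathbb R^{d+1}$. Put $R=\min_{z\in S}\|z\|$ and $m=\lfloor h/(4\log_2K)\rfloor$. We treat the positive sign; the negative sign follows by reflecting $S$.

The Voronoi cells of $S$ cut $\mathbb R^d$ into at most $K$ polyhedra. At most $K^{m+1}$ subspaces are spanned by $m$ or fewer normals of a single cell. Call $F$ *exceptional* if $\omega n_F$ is closer than $12K^4$ to one of them, say $W$.

In that case $\mathbf 1_F$ is within $1/4$ of $W+\mathbb Re_0$. The projections of such vectors $\mathbf 1_F$ onto this space are $1/2$-separated and have norm at most $\sqrt h$. By a volume comparison, there are at most $(4\sqrt h+1)^{m+1}\le K^{m+1}$ of them. The fraction of exceptional sets is therefore at most $K^{2m+2}2^{-h}\le2^{-h/8}$.

For any other $F$, apply Lemma 5 to each cell, with $\xi=\omega n_F$ and $u(g)=\|y_F+g/\omega-z\|^2$. On the cell of $z$ we have $\sqrt u\le R+3+\|g\|$, so $M=(R+3)^2$ works. Summing over the cells,

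$$\big|\mathbb E[\kappa_S(y_F+g/\omega)\sin\langle\omega n_F,g\rangle]\big|\le27(R+3)^2K^{5-m}\le27(R+3)^22^{-h/8}.$$

For exceptional $F$, the left side is trivially $O((1+R)^2)$. Hence $|\nu_0\kappa_S-\nu_1\kappa_S|=O((1+R)^22^{-h/8})$.

The points $y_F$ are $1/\sqrt h$-separated, so at least half of them have distance at least $1/(2\sqrt h)$ from $S$. The noise $g/\omega$ is negligible at this scale. Also $\sqrt{\nu\kappa_S}\ge R-\sqrt6$. Together, these give $\nu\kappa_S=\Omega((1+R)^2/h)$.

Lemma 2, with $\eta=O(h2^{-h/8})$ and (7), proves the theorem. $\square$

## F Proof of Theorem 5

Each data point encodes a word, and every letter has many synonyms. Archetypes can translate the letters one at a time, whereas a center must guess many synonyms at once. Conditioning on a random choice of synonyms is borrowed from the pattern matrix method (Sherstov, 2011).

Set

$$q=\lfloor1/(1440\varepsilon)\rfloor,\qquad T=48q,\qquad a=\lfloor k^{1/(12q)}\rfloor,\qquad N=a^{4q},\qquad K=N^{q/2}.$$

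Since $k\ge2^{1/\varepsilon}$, we have $a\ge2^{48}$. Consequently $2^T\le N^{1/4}$, $k^{1/4}\le N\le k^{1/3}$ and $K\ge k^{q/8}$.

**Two codes.** A *subcube* of $\{1,\dots,a\}^T$ is obtained by fixing $q$ letters. There are at most $2^Ta^q\le\sqrt N$ subcubes. Draw two lists $W_0,W_1$ of $N$ independent uniform words. With positive probability, both of the following hold.

1. Every word of $W_0$ agrees with every word of $W_1$ in at most $T/3$ positions.
2. The frequencies of any union of subcubes in $W_0$ and $W_1$ differ by at most $2N^{-1/4}$.

Indeed, the first fails with probability at most $N^22^Ta^{-T/3}\le2^{-7T}$. By Hoeffding's inequality, the second fails with probability at most $4\cdot2^{\sqrt N}e^{-2\sqrt N}$. Fix such lists.

**The measures.** Take orthonormal vectors $e_{t,b,i}$ and $f_{t,b}$ for $t\le T$, $b\le a$ and $i\le N$. A random *table* chooses, independently for each $(t,b)$, a uniform vector $\pi_{t,b}\in\{\pm e_{t,b,i}:i\le N\}$. For a word $w$, put

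$$x_w=T^{-1/2}\sum_t\pi_{t,w_t},\qquad f_w=T^{-1/2}\sum_tf_{t,w_t}.$$

For $j\in\{0,1\}$, let $\nu_j$ be the law of $x_w$ for a random table and a uniform $w\in W_j$. Both measures have mean $0$ and live on the unit sphere.

**The archetypal loss.** Let $Q$ consist of $0$, all points $f_{t,b}\pm e_{t,b,i}/(4\sqrt T)$, and the points $-f_w/\sqrt T$ for $w\in W_0$. It has at most $1+2TaN+N<k$ points, each of norm at most $\sqrt2$.

Let $w\in W_0$. Give weight $1/(2T)$ to each of the archetypes $f_{t,w_t}+\pi_{t,w_t}/(4\sqrt T)$, and weight $1/2$ to $-f_w/\sqrt T$. The combination is $x_w/(8T)$. Hence

$$\alpha_Q(x_w)\le\Big(1-\frac1{8T}\Big)^2\le1-\frac{60}{256T}.$$

Let $w\in W_1$, and write $\beta(z)=\sqrt T\langle z,f_w\rangle$. Every archetype satisfies $16T\langle z,x_w\rangle\le1+3\beta(z)$. For the archetypes of the last kind, this is the first property of the codes. The inequality extends to all $z\in\operatorname{conv}Q$, so

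$$\|x_w-z\|^2\ge1-\frac{1+3\beta(z)}{8T}+\frac{\beta(z)^2}T\ge1-\frac{41}{256T}.$$

Thus $\nu_1\alpha_Q-\nu_0\alpha_Q\ge19/(256T)>2\varepsilon$.

**The $K$-means loss.** Fix a set $S$ of at most $K$ centers, possibly with an extra coordinate. Put $R=\min_{z\in S}\|z\|$ and $U=R+2$. Centers of norm greater than $U$ are never nearest to a unit vector, so discard them.

Call a coordinate $e_{t,b,i}$ *heavy* for $z$ if $|\langle z,e_{t,b,i}\rangle|>UN^{-1/4}$. Each center has at most $\sqrt N$ heavy coordinates. Let $\tilde z$ keep only these, and put

$$\tilde\kappa(w)=\min_{z\in S}\big(1+\|z\|^2-2\langle\tilde z,x_w\rangle\big).$$

Then $0\le\kappa_S(x_w)\le U^2$ and $|\tilde\kappa(w)-\kappa_S(x_w)|\le2U\sqrt TN^{-1/4}\le U^2N^{-1/8}$.

Call a table *good* if it uses at most $q$ heavy coordinates of each center. This fails with probability at most $K(\sqrt N/N)^{q+1}=N^{-1/2}$.

For a good table, each term in the minimum depends on at most $q$ letters of $w$. Every sublevel set of $\tilde\kappa$ is then a union of subcubes. Integrating the second property of the codes over the levels shows that the averages of $\tilde\kappa$ over $W_0$ and $W_1$ differ by $O(U^2N^{-1/4})$. Therefore

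$$|\nu_0\kappa_S-\nu_1\kappa_S|=O(U^2N^{-1/8}).$$

For a good table we also have $\langle\tilde z,x_w\rangle\le\|z\|\sqrt{q/T}$. This gives $\tilde\kappa\ge(1+R^2)/2\ge U^2/10$, and so $\nu\kappa_S=\Omega(U^2)$.

Lemma 2 applies with $\eta=O(k^{-1/32})$ and $K=k^{\Omega(1/\varepsilon)}$, which proves the theorem. $\square$
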